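# The Sample Complexity of Unsupervised Parsing with Conditional Latent Trees

Claude

*Autonomous unpublished manuscript*

This paper determines how much unparsed text is needed to learn a parser in the conditional latent tree model of Parikh, Cohen and Xing (2014). In that model each tag sequence has its own tree and its own parameters, and most tag sequences are rare. Their guarantee overcomes this sparsity with a kernel defined through the true covariance matrices, which are the quantities being estimated. It leaves open what can be learned without this oracle.

We show that with $m$-dimensional latent states, $S$ tag sequences and $2^b$ candidate parsers, the minimax number of sentences for error $\epsilon$ is of order

$$S^{1-1/k}\,b^{1/k}/\epsilon,\qquad k=2m+2.$$

The constants depend on the sentence length and the conditioning of the model. No smoothness is assumed, and for $b\ll S$ the learner may parse correctly without having seen most tag sequences. The integer $k$ is an exact threshold: $k$ occurrences of a tag sequence carry information about its tree, while $k-1$ may carry none. The threshold falls to $2m+1$ for discrete latent states, and to $2m$ when their transitions are also strictly positive.

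Section 1 constructs a test for a bracket from $k$ sentences. Section 2 derives the learning guarantees, including a version for kernels that can be computed and a polynomial-time reduction to supervised learning. Section 3 proves the main lemma, that $k-1$ sentences can hide the tree completely.

## 1 Span Separation

A tag sequence $x$ of length $4\le \ell(x)\le\ell$ is drawn from an unknown distribution. It determines an undirected tree $u(x)$ whose leaves are the word positions and whose other nodes, the *branching nodes*, have degree three. The tree is projective: each edge cuts the cyclically ordered positions into two arcs. As in Parikh et al. (2014), the target is this undirected tree, and the top bracket is not estimated.

Given $x$, latent states $z\in\mathbb R^m$ and words $w_i\in\mathbb R^p$ are generated by a Markov process on $u(x)$, where $p\ge m\ge2$ and $\|w_i\|\le1$. The root is a branching node or an extra latent node on an edge. Write $\Sigma(i,j)$ for the uncentered second moment of nodes $i,j$ given $x$.

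We adopt Assumption 1 of Parikh et al. (2014). The conditional mean of each node is a rank-$m$ linear function of its parent, and each latent state has a nonsingular second moment. Their Lemma 1 states that

$$d(i,j)=-\log\Lambda_m(\Sigma(i,j))+\tfrac12\log\Lambda_m(\Sigma(i,i))+\tfrac12\log\Lambda_m(\Sigma(j,j))$$

is then additive along paths, where $\Lambda_m$ is the product of the top $m$ singular values. We assume that the $m$th singular value of $\Sigma(i,j)$ is at least $\sigma>0$ for distinct words, and that $d\ge f>0$ between distinct branching nodes. Otherwise, **the parameters depend on $x$ arbitrarily**.

Put $\beta=1-e^{-2f/m}$. We treat three nested classes, each with a threshold $k$ and a margin $\gamma$.

| Class | Further condition | $k$ | $\gamma$ |
|---|---|---|---|
| linear | none | $2m+2$ | $\sigma^{2m+2}\beta^2/4$ |
| finite | latent states lie in $\{e_1,\dots,e_m\}$ | $2m+1$ | $\sigma^{4m}\beta$ |
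| positive | finite, and any two branching nodes take each pair of states with probability at least $\rho>0$ | $2m$ | $\sigma^{4m}\rho^{2m}/4$ |

A *span* is an interval $s=[i,j]$ with $1\le i<j<\ell(x)$, other than $[1,\ell(x)-1]$. There are fewer than $\ell^2/2$ spans. A *context* is a pair $c=(x,s)$. Its label $y(c)$ is $+1$ if an edge of $u(x)$ cuts off $s$, and $-1$ otherwise. Exactly $\ell(x)-3$ spans have label $+1$, and they determine the tree.

The *boundary words* of $s$ are at positions $i-1,i,j,j+1$, where position $0$ means $\ell(x)$. Their three pairings are

$$q_+=\{i,j\}|\{i-1,j+1\},\quad q_-=\{i-1,i\}|\{j,j+1\},\quad q_\times=\{i-1,j\}|\{i,j+1\}.$$

The first lemma is familiar from circular split systems (Bandelt and Dress, 1992).

**Lemma 1.** *The tree $u(x)$ induces the pairing $q_{y(c)}$ on the boundary words.*

*Proof.* The induced pairing is cut by an edge, whose two sides are arcs. This excludes $q_\times$. The only arc containing $i$ and $j$ but neither $i-1$ nor $j+1$ is $[i,j]$. Hence the pairing is $q_+$ exactly when $y(c)=+1$. □

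We next detect this pairing without estimating any parameter. Case 1 below builds on the rank conditions used in quartet tests (Allman and Rhodes, 2008; Anandkumar et al., 2011). Cases 2 and 3 are related to the squangles of Sumner et al. (2008) and Holland et al. (2013). Those polynomials have lower degree, but their signs are informative only when the leaf matrices are square with determinants of known sign. Word embeddings supply no such orientation.

**Lemma 2.** *In each class there are functions $G^+,G^-\in[-1,1]$ of the boundary words of $k$ sentences with the following property. If the sentences are independent given a common context $c$ with label $y$, then*

$$\mathbb E\,G^{y}\ge\gamma,\qquad \mathbb E\,G^{-y}=0.$$

*The functions depend only on $m$ and the class, and are computable in time polynomial in $m$ and $p$.*

*Proof.* Superscripts index the $k$ sentences. For vectors $v^r$ in the unit ball and index lists $I,J$ of equal length, let

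$$[v]_{I,J}=\det\big(\langle v^r,v^t\rangle\big)_{r\in I,\,t\in J}.$$

This is the inner product of two wedge products, so it lies in $[-1,1]$.

Rename the boundary words $1,2,3,4$. In each case we define a statistic $Q(12|34)$, and obtain $Q$ for the other pairings by permuting the words. For the analysis, let $12|34$ be the true pairing. Let $z$ and $z'$ be the branching nodes of this quartet on the sides of $1,2$ and of $3,4$.

**Case 1: (linear)** Put $v=(w_1,w_2)/\sqrt2$ and $v'=(w_3,w_4)/\sqrt2$. Split the sentences into lists $I,J$ of length $m+1$, and set

$$Q(12|34)=[v]_{I,J}[v']_{I,J},\qquad G^{\pm}=Q(q_\mp).$$

Expanding determinants shows that for $n$ independent copies of a pair $(a,a')$ of vectors in $\mathbb R^n$,

$$\mathbb E\big[\det(a^1,\dots,a^n)\det(a'^1,\dots,a'^n)\big]=n!\,\det\mathbb E[aa'^\top].\tag{1}$$

By Eq. 1 and the Cauchy–Binet formula, $\mathbb EQ$ is $((m+1)!)^2$ times the sum of the squared $(m+1)$-minors of $M=\mathbb E[vv'^\top]$.

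For the true pairing, take a directed edge on the path between $z$ and $z'$. Exactly one of the two pairs descends from its head. Given the state at the head and the other pair, the descending pair has a mean linear in that state. Thus $M$ has rank at most $m$, and $\mathbb EQ=0$.

Now take a false pairing, say $14|23$. For $j\ne i$, the range of $\Sigma(i,j)$ is the range of the emission matrix of word $i$. In orthonormal bases of these ranges,

$$2M=\begin{pmatrix}\Sigma(1,2)&\Sigma(1,3)\\ \Sigma(4,2)&\Sigma(4,3)\end{pmatrix}$$

has invertible $m\times m$ blocks. The Schur complement of its first block is $\Sigma(4,3)(\mathrm{Id}-E)$, where

$$E=\Sigma(4,3)^{-1}\Sigma(4,2)\Sigma(1,2)^{-1}\Sigma(1,3).$$

Additivity gives $|\det E|=e^{-2d(z,z')}\le e^{-2f}$. So $E$ has an eigenvalue of modulus at most $1-\beta$, and the Schur complement has operator norm at least $\sigma\beta$. Rotate the bases of words 3 and 4 so that one entry attains this norm. The corresponding bordered minor of $2M$ has modulus at least $\sigma^{m+1}\beta$. Therefore

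$$\mathbb EQ(14|23)\ge\big((m+1)!\,2^{-m-1}\big)^2\sigma^{2m+2}\beta^2\ge\gamma.$$

**Case 2: (positive)** Let $U=(3,\dots,m+1)$ and $W=(m+2,\dots,2m)$, and define the lists

$$I_0=(1,U),\quad J_0=(2,W),\quad I_1=(2,U),\quad J_1=(1,W).$$

Writing $D_i^e=[w_i]_{I_e,J_e}$, set

$$Q(12|34)=D_1^0D_2^0D_3^1D_4^1,\qquad G^\pm=\tfrac12\big(Q(q_\pm)-Q(q_\times)\big).$$

Given $z$ and $z'$, the four words are independent. Since the states are basis vectors, their conditional means have the form $L_1z,\ L_2z,\ L_3z',\ L_4z'$. Put $\kappa=\prod_i\det(L_i^\top L_i)$, $A_e=[z]_{I_e,J_e}$ and $B_e=[z']_{I_e,J_e}$.

Each $D_i^e$ is multilinear in distinct sentences. Its conditional mean is thus $\det(L_i^\top L_i)A_e$ for $i\le2$, and $\det(L_i^\top L_i)B_e$ for $i\ge3$. Consequently

$$\mathbb EQ(12|34)=\kappa\,\mathbb E[A_0^2B_1^2],\qquad \mathbb EQ(13|24)=\mathbb EQ(14|23)=\kappa\,\mathbb E[A_0A_1B_0B_1].$$

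Exchanging sentences 1 and 2 exchanges $e=0$ and $e=1$. By this symmetry and Lemma 1,

$$\mathbb EG^{-y}=0,\qquad \mathbb EG^y=\tfrac14\kappa\,\mathbb E(A_0B_1-A_1B_0)^2.\tag{2}$$

Also, $\Sigma(1,3)=L_1\Sigma(z,z')L_3^\top$, and likewise for words 2 and 4. Hence

$$\kappa\,\det\Sigma(z,z')^4=\Lambda_m(\Sigma(1,3))^2\,\Lambda_m(\Sigma(2,4))^2\ge\sigma^{4m}.\tag{3}$$

As $\Sigma(z,z')$ is a probability table, this gives $\kappa\ge\sigma^{4m}$.

Fix an assignment in which $z^1=e_1$, $z^2=e_2$, the list $U$ takes all states except $e_1$, and $W$ takes all states except $e_2$. Give $z'$ the same assignment with sentences 1 and 2 exchanged. Then $A_1=0$ and $|A_0B_1|=1$. This event has probability at least $\rho^{2m}$, so Eq. 2 gives $\mathbb EG^y\ge\gamma$.

**Case 3: (finite)** Use the construction of Case 2 with $J_0=J_1=(m+2,\dots,2m+1)$. Eqs. 2 and 3 still hold.

Let $a_e$ and $a'_e$ be the determinants of the states $z$ and $z'$ along $I_e$, and put $\Delta=m!\det\Sigma(z,z')$. The sentences in $J_0$ contribute an independent factor, whose mean is at least $\Delta^2$ by Eq. 1 and Jensen's inequality. Thus

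$$\mathbb E(A_0B_1-A_1B_0)^2\ge\Delta^2\,\mathbb E(a_0a_1'-a_1a_0')^2.$$

The uncentered canonical correlations of $z$ and $z'$ have product $e^{-d(z,z')}$, so the smallest has square at most $1-\beta$. Hence there is a vector $g$ with $\mathbb E\langle g,z'\rangle^2=1$ and $\mathbb E(\langle g,z'\rangle-\langle h,z\rangle)^2\ge\beta$ for every $h$.

Let $Z,Z'$ be the matrices whose columns are the states along $I_1$. Restrict the right-hand sides below to the event $a_1a_1'\ne0$. Then

$$\begin{aligned}
\mathbb E(a_0a_1'-a_1a_0')^2
&\ge\frac1m\,\mathbb E\Big[(a_1a_1')^2\,\|Z^{-1}z^1-Z'^{-1}z'^1\|^2\Big]\\
&\ge\frac\beta m\,\mathbb E\,\frac{(a_1a_1')^2}{\|Z'^\top g\|^2}\ \ge\ \frac{\beta\Delta^2}{m^2}.
\end{aligned}$$

The first step uses Cramer's rule and the symmetry of the sentences in $I_1$. The second takes the inner product with $Z'^\top g$ and averages over sentence 1. The third is Cauchy–Schwarz, with Eq. 1 and $\mathbb E\|Z'^\top g\|^2=m$. By Eqs. 2 and 3,

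$$\mathbb EG^y\ge \frac{(m!)^4}{4m^2}\,\sigma^{4m}\beta\ge\gamma.\qquad\square$$

## 2 Theoretical Guarantees Without an Oracle

A *parser* maps tag sequences to projective trees. The learner knows a finite class $\mathcal H$ of parsers that contains $u$, and it sees only tags and words. The *error* of a parser $h$ is $P(h(x)\ne u(x))$ for a fresh $x$. We write $h(c)=\pm1$ for the label that $h$ gives a context.

Guarantees such as those of Hsu et al. (2012) and Parley et al. (2026) use rule parameters shared by all sentences. Here the parameters are incidental in the sense of Neyman and Scott (1948), and fitting them is unsafe. For the analogous phylogenetic problem, Roch et al. (2019) show that maximum likelihood is inconsistent at every fixed group size.

Our algorithm takes a fixed partition of the contexts into $K$ *cells*, which acts as a 0–1 kernel. Call the partition *admissible* if, for any two contexts in a cell, the corresponding moments $\mathbb E[w_iw_j^\top]$ of distinct boundary words differ by at most $\gamma/(4k)$ in Frobenius norm. In the finite and positive classes we ask the same of $\mathbb E[w_1\otimes w_2\otimes w_3\otimes w_4]$.

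The partition into single contexts is always admissible. With a coarser admissible partition, for example one based on nearby tags, no tag sequence needs to occur twice.

**Algorithm 1.**

1. Choose one span uniformly at random in each sentence.
2. In each cell, cut the resulting contexts into consecutive blocks of $k$, discarding the remainder.
3. For each block $t$, let $c_t$ be its first context and compute $G_t=(G^+-G^-)/2$.
4. Return an $h\in\mathcal H$ that maximizes $\sum_t h(c_t)G_t$.

**Theorem 1.** *Let the partition be admissible, and put $T=384\sqrt k\,\gamma^{-2}\log(2|\mathcal H|/\delta)$. Given*

$$N\ge\frac{k\ell^2}{\epsilon}\max\big(T,\ K^{1-1/k}T^{1/k}\big)$$

*independent sentences, Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Condition on the contexts, and fix all but one sentence of a block. Each $Q$ is then a product of two or four linear forms of norm at most one in the remaining sentence's words (in $v$ and $v'$ for Case 1). Replacing the context of that sentence by $c_t$ therefore changes $\mathbb EQ$ by at most $\gamma/(4k)$. After at most $k$ replacements Lemma 2 applies, so

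$$y(c_t)\,\mathbb EG_t\ge\gamma/2-\gamma/4=\gamma/4.$$

Fix $h$ with error above $\epsilon$. Distinct trees disagree on at least two spans, so $h$ mislabels a random context with probability $\epsilon'\ge4\epsilon/\ell^2$. Let $B$ count the blocks with $h(c_t)\ne y(c_t)$. Only these blocks affect the comparison between $h$ and $u$. By Hoeffding's inequality, $h$ scores at least as well as $u$ with conditional probability at most

$$e^{-\gamma^2B/32}\le(1-\theta)^B,\qquad\theta=\gamma^2/64.\tag{4}$$

Appending sentences cannot decrease $B$, and a Poisson variable of mean $N/2$ is at most $N$ with probability at least $1/2$. At the cost of a factor two, we may thus average Eq. 4 over a corpus of that Poisson size.

The cells are now independent. Let cell $j$ have mean count $\lambda_j$, and let $h$ mislabel a context in it with probability $\epsilon_j$. Put $a_j=\epsilon_j\lambda_j/k$ and $\psi(a)=\min(a,a^k)$. Utility Lemma 1 with $t=\theta\epsilon_j$, together with $\epsilon_j\psi(\lambda_j/k)\ge\psi(a_j)$, gives

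$$\mathbb E(1-\theta)^B\le\exp\Big(-\frac{\theta}{6\sqrt k}\sum_j\psi(a_j)\Big).$$

Let $A=\sum_ja_j=N\epsilon'/(2k)$. Either the cells with $a_j\ge1$ or the remaining cells carry half of $A$. Using convexity in the second case,

$$\sum_j\psi(a_j)\ge\min\big(A/2,\ K^{1-k}(A/2)^k\big)\ge T.$$

So $h$ is returned with probability at most $\delta/|\mathcal H|$. A union bound completes the proof. □

The matching lower bound rests on the following lemma, proved in §3.

**Lemma 3.** *For each $m\ge2$ there is $c_m>0$ such that the following holds in each class whenever $\sigma,f,\rho\le c_m$. There are finitely supported distributions $\mu$ and $\mu'$ over four-word models, with trees $12|34$ and $23|14$ respectively, such that*

$$\int P^{\otimes(k-1)}\,d\mu(P)=\int P^{\otimes(k-1)}\,d\mu'(P),$$

*where $P$ is the law of the words. In the positive class, for every $n\ge4$, a single law of $k-1$ sentences arises in this way from every binary tree on $n$ words, with $\sigma,f,\rho$ depending on $m$ and $n$.*

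Let $N^*(S,b,\epsilon)$ be the least $N$ with the following property. For every set of $S$ tag sequences and every $\mathcal H$ of size at most $2^b$, some learner given $N$ independent sentences has error at most $\epsilon$ with probability at least $0.9$, under every model in the class with $u\in\mathcal H$. The learner may output a parser outside $\mathcal H$.

**Theorem 2.** *In each class, for $\sigma,f,\rho\le c_m$, integers $1\le b<S$ and $\epsilon\le1/8$,*

$$\frac1{32}\cdot\frac{S^{1-1/k}\,b^{1/k}}{\epsilon}\ \le\ N^*(S,b,\epsilon)\ \le\ \frac{Ck^{3/2}\ell^4}{\gamma^2}\cdot\frac{S^{1-1/k}\,b^{1/k}}{\epsilon},$$

*where $C$ is an absolute constant.*

*Proof.* The upper bound is Theorem 1 with single-context cells, for which $K\le S\ell^2$.

The lower bound uses moment matching, as in Raskhodnikova et al. (2009). Form $b$ families of $g=\lfloor(S-1)/b\rfloor$ tag sequences of length four, and put $S'=gb\ge S/4$. Give each of these sequences probability $8\epsilon/S'$. Place the remaining mass on one further sequence with a fixed model. Let $\mathcal H$ consist of the $2^b$ parsers that assign one of the two projective trees to each family.

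Draw $u$ uniformly from $\mathcal H$. Then draw the model of each sequence independently from $\mu$ or $\mu'$, according to its tree.

If $N$ is below the stated bound, then $(8\epsilon N/S')^k\le1/g$. In a given family, the probability that some sequence occurs at least $k$ times is therefore at most $1/k!\le1/2$. When none does, Lemma 3 makes the corpus independent of that family's tree. Each sequence in the families is thus misparsed with probability at least $1/4$.

The misparsed mass in the families has mean at least $2\epsilon$ and never exceeds $8\epsilon$. It therefore exceeds $\epsilon$ with probability at least $1/7$, and the same holds for some fixed model. □

On these hard instances the number of distinct word distributions is bounded independently of $S$. The oracle kernel would thus pool a constant fraction of the corpus for a typical sequence. Theorem 2 shows that no rule computed from the data can replace it. We do not claim that the dependence on $\ell$ and $\gamma$ is optimal.

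The threshold is most visible when the data come in independent *groups*, each consisting of a random $x$ and $r$ independent sentences with those tags.

For the computational part, recall the statistical query model of Kearns (1998). A learner submits functions $\phi(c,y)\in[-1,1]$ and receives their means over correctly labeled contexts, to within a tolerance $\tau$. Decision lists and halfspaces are learnable in this model in polynomial time under every distribution (Kearns, 1998; Blum et al., 1998).

**Theorem 3.** *Suppose the learner receives $n$ groups of size $r$.*

*(a) If $r\ge k$, then $n\ge16\ell^2\log(|\mathcal H|/\delta)/(\epsilon\gamma^2)$ groups suffice for error $\epsilon$ with probability $1-\delta$, however many tag sequences there are.*

*(b) Let $r\ge k$. Suppose a statistical query algorithm learns the span labelings of $\mathcal H$ to error $\gamma\epsilon/\ell^2$ under every distribution, using $q$ queries of tolerance $\tau\le1$. Then $O(q(\tau\gamma)^{-2}\log(2q/\delta))$ unparsed groups suffice for error $\epsilon$ with probability $1-\delta$, with polynomial overhead in time.*

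*(c) If $r<k$ and $\sigma,f,\rho\le c_m$, there is a class of two parsers on $S$ tag sequences for which every learner, under some model, has error at least $1/2$ with probability at least $(1-n^2/S)/2$.*

*Proof.* For (a) and (b), choose one random span per group and use $k$ of its sentences as a block.

(a) The average of Eq. 4 is now $(1-\theta\epsilon')^n\le\delta/|\mathcal H|$.

(b) Let $g(c)=\mathbb E[G^{y(c)}\mid c]\in[\gamma,1]$. By Lemma 2,

$$\frac{\mathbb E[\phi(c,+1)G^++\phi(c,-1)G^-]}{\mathbb E[G^++G^-]}=\frac{\mathbb E[g(c)\,\phi(c,y(c))]}{\mathbb E\,g(c)}.$$

The right side is the exact answer to the query under the context distribution reweighted by $g$. The denominator is at least $\gamma$. Estimating both means on the left to within $\tau\gamma/4$, from fresh groups, therefore answers the query to within $\tau$.

The reweighted distribution is at least $\gamma$ times the original one. So the learned labeling has error at most $\epsilon/\ell^2$ under the original distribution, and it labels all spans of a fresh $x$ correctly with probability at least $1-\epsilon$. Output the projective tree with the most positively labeled spans, found by the CKY algorithm.

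(c) Let $x$ be uniform on $S$ sequences of length four, and let $\mathcal H$ consist of the two constant parsers. Draw $u$ and the models as in Theorem 2. With probability at least $1-n^2/S$, the groups have distinct tag sequences. By Lemma 3 the data are then independent of $u$, and any output has error at least $1/2$ against one of the two parsers. □

The same lemmas apply to phylogenetic mixtures. Steel et al. (1994) and Matsen and Steel (2007) showed that mixtures of single sites can hide a tree. We obtain the exact block length at which this stops.

**Corollary 1.** *Consider the $m$-state general Markov model on a binary tree, with a positive root distribution and positive nonsingular transition matrices whose determinants may have either sign. Let each locus draw its parameters from an arbitrary unknown distribution. The law of loci with $2m$ sites determines the tree. With $2m-1$ sites, there is a single law that fits every tree on the given leaves. For DNA the threshold is eight sites.*

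*Proof.* Encode the states as basis vectors. By Case 2 of Lemma 2, the true pairing of any four leaves strictly maximizes $\mathbb EQ$. That computation does not use the leaf order, and the strict inequality survives mixing. Quartets determine the tree. The second claim is Lemma 3. □

## 3 Lemma Proofs

We prove Lemma 3 in two stages. Lemma 4 reduces it to a statement about nonnegative polynomials, following the duality between mixtures and linear tests of Štefankovič and Vigoda (2007). Lemmas 5 and 6 then prove that statement in the degrees required.

Let $\mathcal K_0$ be a nonempty subset of the closure of $\mathcal K$, in a finite-dimensional real vector space. Call $(\mathcal K,\mathcal K_0)$ *$r$-flat* if every polynomial of degree at most $r$ that is nonnegative on $\mathcal K$ and zero on $\mathcal K_0$ is zero on $\mathcal K$. Replacing $\mathcal K$ by a dense subset does not affect this property.

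**Lemma 4.** *Given $\mathcal K_0$ and $r$, there is a finitely supported distribution $\mu_0$ on $\mathcal K_0$ with the following property. Whenever $(\mathcal K,\mathcal K_0)$ is $r$-flat, some finitely supported distribution on $\mathcal K$ has the same moments as $\mu_0$ up to order $r$.*

*Proof.* Let $\Phi$ list the monomials of degree at most $r$. Choose $\mu_0$ so that $\omega=\int\Phi\,d\mu_0$ lies in the relative interior of $\operatorname{conv}\Phi(\mathcal K_0)$.

Suppose $\omega\notin\operatorname{conv}\Phi(\mathcal K)$. Convex sets with disjoint relative interiors can be properly separated (Rockafellar, 1970, Theorem 11.3). So some affine function $F$ satisfies $F\ge0$ on $\Phi(\mathcal K)$ and $F(\omega)\le0$, without vanishing on all of $\Phi(\mathcal K)\cup\{\omega\}$.

By continuity, $F\ge0$ on $\operatorname{conv}\Phi(\mathcal K_0)$. Hence $F(\omega)=0$. Since $\omega$ is relatively interior, $F$ vanishes on $\Phi(\mathcal K_0)$. Flatness then makes $F$ vanish on $\Phi(\mathcal K)$, a contradiction. □

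We use two kinds of *atoms* $R(v)=R(v_1,\dots,v_n)$. Both are affine in each $v_i$ separately.

- **tensor atoms:** $R(v)=v_1\otimes\dots\otimes v_n$, where the entries of each $v_i\in\mathbb R^m$ sum to one. Negative entries are allowed for now.
- **pair atoms:** $R(v)=(v_iv_j^\top)_{1\le i<j\le4}$, where the $v_i\in\mathbb R^m$ are arbitrary.

For either kind, let $\mathcal K_0^m$ be the set of sums $\sum_{a=1}^m\lambda_aR(v^a)$ with all $\lambda_a\ge0$. These correspond to the star tree.

For a polynomial $F$, write $\langle X_1,\dots,X_j\rangle$ for the symmetric multilinear form of its degree-$j$ part. If $F$ vanishes on $\mathcal K_0^m$, comparing coefficients in $\lambda$ shows that

$$\langle X_1,\dots,X_j\rangle=0\quad\text{whenever the }X_i\text{ are atoms taking at most }m\text{ distinct values.}\tag{5}$$

Split the $n$ tensor factors into two nonempty sets. Let $\mathcal K^m$ consist of the sums $\sum_{a,b=1}^m\pi_{ab}\,L_a\otimes M_b$, where $\pi_{ab}\ge0$ and $L_a,M_b$ are tensor atoms on the two sets. These correspond to a tree with one internal edge.

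**Lemma 5.** *Let $F$ be homogeneous of degree $r\le2m-1$. If $F$ is nonnegative on $\mathcal K^m$ and zero on $\mathcal K_0^m$, then it is zero on $\mathcal K^m$.*

*Proof.* We use induction on $m$. For $m=1$ the two sets coincide. Let $m\ge2$.

We first show that $F$ vanishes on $\mathcal K^{m-1}$. For $P\in\mathcal K^{m-1}$, an atom $R$ and $\lambda\ge0$, the point $P+\lambda R$ lies in $\mathcal K^m$. Expand

$$F(P+\lambda R)=\sum_j\lambda^jF_j(P,R).$$

Each $F_j(\cdot,R)$ is homogeneous of degree $r-j$ and vanishes on $\mathcal K_0^{m-1}$. The highest coefficient that is not identically zero on these pairs $(P,R)$ is nonnegative. Its index cannot be two or more, because then $r-j\le2(m-1)-1$ and the induction hypothesis would make it zero.

It follows that $F_1(P,R)=\nabla F(P)\cdot R$ is nonnegative for every atom $R$. By Utility Lemma 2(b), it does not depend on $R$. The basis tensors are atoms, so $\nabla F(P)$ annihilates every tensor whose entries sum to zero.

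If the entries of $P$ sum to one, the segment from $P$ to its own atom $L_1\otimes M_1$ stays in $\mathcal K^{m-1}$. Thus $F$ is constant along it, and $F(P)=F(L_1\otimes M_1)=0$. By homogeneity, $F$ vanishes on $\mathcal K^{m-1}$.

Now expand

$$F\Big(\sum_{a,b}\pi_{ab}L_a\otimes M_b\Big)=\sum_\alpha\pi^\alpha c_\alpha,$$

where $\alpha$ runs over nonnegative integer matrices with entry sum $r$. The coefficient $c_\alpha$ is a positive multiple of the multilinear form evaluated on $\alpha_{ab}$ copies of each $L_a\otimes M_b$.

Suppose some $c_\alpha$ is not identically zero. Choose one whose sets $I$ and $J$ of nonzero rows and columns minimize $|I|+|J|$, and set $\pi=0$ outside $I\times J$. Replace $\alpha$ by the lexicographically largest exponent supported in $I\times J$ with $c_\alpha\not\equiv0$. By minimality it still uses every row of $I$ and every column of $J$. By Utility Lemma 2(a), $c_\alpha\ge0$.

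Since $F$ vanishes on $\mathcal K^{m-1}$, one of $I,J$ has size $m$, say $I$. As $r<2m$, some row $a$ of $\alpha$ has sum exactly one. Then $c_\alpha$ is affine in each factor of $L_a$, and so it does not depend on $L_a$ by Utility Lemma 2(b).

We may therefore set $L_a=L_{a'}$ for another row $a'$. This makes $c_\alpha$ a multiple of the coefficient whose exponent has row $a$ merged into row $a'$. That coefficient is zero by minimality, a contradiction. □

For the other two classes we use smaller families, which stay flat in higher degree. Take $n=4$, and let $\mathcal K'$ consist of the sums

$$\lambda_0R_0+\sum_{a=1}^m\lambda_aR(v^a),\qquad\lambda_0,\dots,\lambda_m>0.\tag{6}$$

Here $R_0=R(v_1^1,v_2^1,v_3^2,v_4^2)$ for tensor atoms, and $R_0=R(v_1^1,v_2^1,0,0)$ for pair atoms.

**Lemma 6.** *The pair $(\mathcal K',\mathcal K_0^m)$ is $2m$-flat for tensor atoms and $(2m+1)$-flat for pair atoms.*

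*Proof.* Let $F$ be nonnegative on $\mathcal K'$, zero on $\mathcal K_0^m$, and not identically zero on $\mathcal K'$. Expand its value at the point in Eq. 6 as $\sum_\alpha\lambda^\alpha c_\alpha$. Take the lexicographically largest $\alpha=(\alpha_0,\dots,\alpha_m)$ with $c_\alpha\not\equiv0$. Then $c_\alpha\ge0$, and Eq. 5 forces every $\alpha_a\ge1$.

Suppose $\alpha_a=1$ for some $a\ge1$. Then $c_\alpha$ is affine in each vector $v_i^a$ that does not occur in $R_0$, so it does not depend on those vectors. We can choose them so that $R(v^a)=R_0$. Only $m$ distinct atoms remain, and Eq. 5 gives $c_\alpha\equiv0$.

Hence $\alpha_a\ge2$ for all $a\ge1$, and $\deg F\ge2m+1$. This proves the claim for tensor atoms.

For pair atoms it remains to exclude $\alpha=(1,2,\dots,2)$. Let $E_{ij}$ be $R(v^1)$ with every block except $(i,j)$ set to zero. Let $Y$ list each of $R(v^2),\dots,R(v^m)$ twice. Scaling $v_i^1$ by $t_i$ turns $R(v^1)$ into $R_t=\sum_{i<j}t_it_jE_{ij}$. Since $c_\alpha\ge0$,

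$$t_1t_2\,\langle E_{12},R_t,R_t,Y\rangle\ge0.\tag{7}$$

The average of the left side over $t\in\{\pm1\}^4$ is

$$2\langle E_{12},E_{13},E_{23},Y\rangle+2\langle E_{12},E_{14},E_{24},Y\rangle.$$

By Eq. 5, $\langle R_t,R_t,R_t,Y\rangle=0$ for all real $t$. Its coefficients of $t_1^2t_2^2t_3^2$ and $t_1^2t_2^2t_4^2$ are six times the two forms above, so the average is zero. Every term in Eq. 7 therefore vanishes for $t\in\{\pm1\}^4$. Taking $t=(1,1,1,1)$ gives $c_\alpha\equiv0$, a contradiction. □

*Proof of Lemma 3.* We first pass from signed tensors to probability laws. In a tensor family above, call a point *stochastic* if its weights are positive and sum to one, and all its vectors have positive entries. Such a point is the law of words with values in $\{e_1,\dots,e_m\}$.

We claim that the stochastic parts of $(\mathcal K^m,\mathcal K_0^m)$ and $(\mathcal K',\mathcal K_0^m)$ are $(2m-1)$-flat and $2m$-flat respectively. Suppose $F$ is a counterexample. The entries of a law sum to one, so we may take $F$ homogeneous. It vanishes on an open set of star parameters, and hence on all of $\mathcal K_0^m$.

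Let $\Gamma_t$ apply the linear map $v\mapsto tv+(1-t)(\mathbf 1^\top v)\mathbf 1/m$ to each tensor factor. It preserves the signed families, and it makes any given vectors positive for small $t>0$. Expand $F\circ\Gamma_t=\sum_jt^jF_j$.

Take the least $j$ for which $F_j$ is not identically zero on the signed family. Such a $j$ exists because $\Gamma_1$ is the identity. This $F_j$ is homogeneous of the same degree as $F$ and vanishes on $\mathcal K_0^m$. Letting $t\to0$ shows that it is nonnegative on the signed family. This contradicts Lemma 5 or Lemma 6, and proves the claim.

In each case below, Lemma 4 produces finitely many models. Each has full-rank cross moments and positive internal edge lengths, and in Case 1 each has positive tables. The constants in Lemma 3 are minima over these models.

**Case 1: (positive)** For a tree $u$ on $n$ leaves, possibly with nodes of degree above three, let $\mathcal M_u$ be the set of leaf laws of $m$-state Markov processes on $u$ with positive parameters. If $u/e$ is obtained by contracting an internal edge $e$, then $\mathcal M_{u/e}$ lies in the closure of $\mathcal M_u$.

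Root $u$ at an endpoint of $e$, and fix the transitions on all edges that do not touch $e$. The leaf law is then a linear function of the joint law of the outer neighbors of the endpoints of $e$. This joint law ranges over the stochastic part of $\mathcal K^m$ for $u$, and over that of $\mathcal K_0^m$ for $u/e$. By the claim, $(\mathcal M_u,\mathcal M_{u/e})$ is $(2m-1)$-flat.

Contract the internal edges one at a time until the star is reached. A polynomial that is nonnegative on $\mathcal M_u$ is nonnegative on every intermediate model. Working back from the star shows that $(\mathcal M_u,\mathcal M_{\rm star})$ is $(2m-1)$-flat.

Restrict to the dense subset with nonsingular transitions and apply Lemma 4. The distribution $\mu_0$ does not depend on $u$, so every binary tree yields the same law of $2m-1$ sentences.

**Case 2: (finite)** A stochastic point of $\mathcal K'$ is a model on $12|34$ whose two latent states have joint table $\operatorname{diag}(\lambda_1,\dots,\lambda_m)+\lambda_0e_1e_2^\top$. This table is nonsingular. The second state is not a function of the first, so the internal edge has positive length.

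Restrict to the dense subset with nonsingular emissions. Exchanging words 1 and 3 gives a family on $23|14$ and preserves the star family. Lemma 4, applied to both families, matches their moments up to order $2m$.

**Case 3: (linear)** Use pair atoms, and restrict $\mathcal K'$ to the dense subset where each matrix $(v_i^1,\dots,v_i^m)$ is invertible. Lemmas 4 and 6 give finitely supported distributions on this set and on its image under the exchange of words 1 and 3, with equal moments up to order $2m+1$.

It suffices to realize each point $X$ of the form in Eq. 6 by a model on $12|34$ whose word law is an affine function of $X$. The function must be the same for all points in both supports.

Let the root $z_0$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Its children are word 4 and the latent node $z'=\xi z_0$. Here $\xi$ is independent of $z_0$, and equals $1$ with probability $8/9$ and $-2$ otherwise. Thus

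$$\mathbb E\xi=\tfrac23,\qquad\mathbb E\xi^2=\tfrac43,\qquad\mathbb E\xi^3=0.$$

The children of $z'$ are word 3 and the latent node $z=\zeta z'$. If $z'$ is a multiple of $e_1$, then $\zeta=1\pm\sqrt{\lambda_0/\lambda_1}$ with an independent fair sign. Otherwise $\zeta=1$. The children of $z$ are words 1 and 2. The latent conditional means are linear of rank $m$, and $d(z,z')=\frac12\log(1+\lambda_0/\lambda_1)>0$.

For $i\le3$, let $C_i$ have columns $\eta\sqrt{\lambda_a}\,v_i^a$, and let $C_4$ have columns $2\eta\sqrt{\lambda_a}\,v_4^a$. Each word takes values in the vertices of a fixed regular simplex inscribed in the unit sphere of $\mathbb R^m$. Its probabilities are the barycentric coordinates of $C_i$ times its parent's state, so that this vector is its conditional mean. A single small $\eta>0$ makes these probabilities valid throughout both finite supports.

Direct computation gives

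$$(\Sigma(i,j))_{i<j}=\frac{4\eta^2}{3m}\,X.$$

Barycentric coordinates are affine. The joint law of the words is therefore a fixed affine function of the moments $\mathbb E\bigotimes_{i\in I}w_i$, for nonempty $I\subseteq\{1,2,3,4\}$. The odd moments vanish by the symmetry of $z_0$, and the fourth vanishes because $\mathbb E\xi^3=0$.

Only the pair moments remain, so the law is a fixed affine function of $X$. The same function applies after exchanging words 1 and 3. The two mixtures thus give the same law of $2m+1$ sentences. □

## Helper Lemmas

**Utility Lemma 1.** *If $n$ is Poisson with mean $\lambda$ and $0\le t\le1$, then, with $\psi(a)=\min(a,a^k)$,*

$$\mathbb E(1-t)^{\lfloor n/k\rfloor}\le\exp\Big(-\frac{t\,\psi(\lambda/k)}{6\sqrt k}\Big).$$

*Proof.* Stirling's bound $k!\le3\sqrt k\,(k/e)^k$ gives $P(n=k)\ge(\lambda/k)^k/(3\sqrt k)$ for $\lambda\le k$, which settles that range. For $\lambda>k$, the variable $n$ dominates a sum of $\lfloor\lambda/k\rfloor\ge\lambda/(2k)$ independent Poisson variables of mean $k$. Each supplies a full block of $k$ with probability at least $1/(3\sqrt k)$. □

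**Utility Lemma 2.** *(a) Suppose a finite sum $\sum_\alpha\lambda^\alpha c_\alpha(v)$ is nonnegative for all $v$ and all positive $\lambda$. If $\alpha$ is lexicographically largest with $c_\alpha\not\equiv0$, then $c_\alpha\ge0$ everywhere.*

*(b) A nonnegative function that is affine in each of several arguments, each ranging over a whole affine space, does not depend on those arguments.*

*Proof.* For (a), with variables $\lambda_1,\dots,\lambda_n$, substitute $\lambda_a=t^{M^{n-a}}$ for an integer $M$ above the degree, and let $t\to\infty$. For (b), a nonnegative affine function on an affine space is constant. Apply this to one argument at a time. □
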